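# Non-Adjacent Regions and Chessboard Colorings of Conical Tessellations

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperplanes orthogonal to $k$ inputs tessellate the sphere, and the outputs of a random sign neuron record the region in which its weights fall. A linear relation among all these outputs cannot hold on two adjacent regions, and guarantees on the rank of random layers rest on this fact. Every such tessellation can be colored like a chessboard. We ask whether the two colors share the sphere evenly, and whether a family of pairwise non-adjacent regions can cover more than one color does. For inputs separated by an angle $\theta$, in arbitrary dimension, we prove that the smallest fraction of the sphere that such a family can leave uncovered is
$$(1+o(1))\left(\Phi(\theta\sqrt{\ln k})-\tfrac12\right),$$
uniformly in $\theta$, where $\Phi$ is the normal distribution function. The best previous lower bound was $\theta/4\pi$. In particular, once $\theta\sqrt{\ln k}\to\infty$, the chessboard is asymptotically fair and optimal for every configuration. The proof shows that, on a part of the sphere whose worst-case measure we determine, a random neuron has outputs that are fair coins given all its other outputs. This also reduces every forbidden-pattern problem on the tessellation to the corresponding problem on the Boolean cube, unless $\theta$ is extremely small.

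## 1 INTRODUCTION

A wide, randomly initialized layer can make a training set linearly independent before any training takes place. Drago et al. (2026) call this phenomenon *rank lifting* and explain it geometrically for sign activations. The inputs cut the sphere of weights into regions. Crossing one wall changes one output, so the regions on which a linear relation among all outputs holds are pairwise non-adjacent. A new neuron breaks the relation whenever it lands outside this family.

They bound from below the fraction of the sphere that any non-adjacent family must miss, obtaining $\theta2^{-k}\sqrt{2/(\pi d)}$ for $k$ inputs in $\mathbb R^d$ at angles at least $\theta$. The argument of Becchetti et al. (2026) improves this to $\theta/4\pi$.

There is an obvious candidate for the largest family. Color each region by the parity of its number of positive outputs. Each color is a non-adjacent family, and one of them covers at least half of the sphere. However, regions have very different sizes. The colors could be unbalanced, or it could pay to select large regions of both colors. The known bounds leave open whether a million hyperplanes at angles of at least $10^\circ$ admit a family covering 98% of the sphere. We determine what happens as the number of hyperplanes grows.

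**Our contributions.** All results hold for deterministic inputs, without symmetry or general position.

- We find the asymptotically exact minimum of the uncovered fraction, for all angles at once (Theorem 4.2). It tends to $1/2$ for every fixed $\theta$, and is asymptotic to $\theta\sqrt{\ln k/2\pi}$ when $\theta\sqrt{\ln k}\to0$.
- We find the largest possible imbalance between the two colors. For even $k$, it vanishes exactly when $\theta\sqrt{\ln k}\to\infty$.
- We replace two adjacent regions by an arbitrary forbidden pattern (Theorem 4.3). For example, at fixed $\theta$, the largest family containing no 4-cycle of adjacent regions covers $2/3+o(1)$ of the sphere, whatever the inputs.
- These results follow from a sharp decomposition of the law of a random neuron into uniform distributions on subcubes (Theorem 4.1).

## 2 RELATED WORK

Drago et al. (2026, Theorem 4.4) introduced the extremal quantity we study and observed that it is a weighted independent set problem. Their bound comes from volume estimates for individual regions. Becchetti et al. (2026) couple two nearby Gaussian vectors so that exactly one hyperplane separates them with probability at least $\theta/2\pi$. They state the resulting bound $\theta/4\pi$ for linear relations, but it applies to every non-adjacent family. It has the right order for two inputs and does not improve with $k$.

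Balanced chessboard colorings are the subject of pizza theorems. Ehrenborg et al. (2022) prove exact balance in high dimension under symmetry hypotheses, chiefly for Coxeter arrangements. Barba et al. (2019) instead choose the hyperplanes so as to bisect given measures. We obtain approximate balance for every separated arrangement. Forbidden patterns in the Boolean cube are studied by Johnson and Talbot (2010).

Several of our tools are borrowed. Isolating one hyperplane in a thin slab is common in the analysis of overparameterized networks (Li and Liang, 2018). So is the near-orthogonality of high-degree Hermite components at separated inputs (Panigrahi et al., 2020). We use the local concentration of Gaussian polynomials, developed by O'Donnell et al. (2020), in the form proved by Kelley and Meka (2022). Our change of coordinates is the minimal surface position of Petty (1961). Lemma A.1 is a second-moment argument in the spirit of Diaconis and Freedman (1984), and the covering step in Lemma 4.5 follows the usual proof of Cartan's lemma.

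## 3 PRELIMINARIES AND PROBLEM

**Problem Definition.** Let $X=\{x_1,\dots,x_k\}$ be unit vectors in $\mathbb R^d$. We use the metric $\angle(x,y)=\arccos|\langle x,y\rangle|$ on lines, with closed balls $B(c,\varrho)$. We call $X$ *$\theta$-separated* if $\theta_{ij}=\angle(x_i,x_j)\ge\theta$ for all $i\ne j$. For $w\sim\mathcal N(0,I_d)$, put
$$g_i=\langle w,x_i\rangle,\qquad z=(\operatorname{sign}g_1,\dots,\operatorname{sign}g_k).$$
The regions of the tessellation correspond to the values that $z$ takes with positive probability, and that probability is their normalized measure. Two regions are adjacent exactly when their sign vectors form an edge of the cube $\{\pm1\}^k$. The largest non-adjacent family therefore has measure $1-\tau(X)$, where
$$\tau(X)=\min\{\mathbb P(z\in\mathcal S):\ \mathcal S\subseteq\{\pm1\}^k\text{ meets every edge}\}.$$
The imbalance of the chessboard is $\chi(X)=|\mathbb E\prod_iz_i|$. It is zero for odd $k$, by symmetry. Our question is: *how small can $\tau(X)$ be, and how large can $\chi(X)$ be, given only $k$ and $\theta$?*

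**Patterns.** A *pattern* is a set $H\subseteq\{\pm1\}^s$ with $|H|\ge2$. Its *copies* are its images under isomorphisms of $\{\pm1\}^s$ onto subcubes. Define $\tau(X,H)$ like $\tau(X)$, with copies of $H$ in place of edges.

For $r\ge s$, let $\tau_r(H)$ be the least density of a subset of $\{\pm1\}^r$ that meets all copies. By averaging, it is nondecreasing in $r$, and we denote its limit by $\tau_\infty(H)$. This limit is $1/2$ for an edge and $1/3$ for a square (Kostochka, 1976; Johnson and Entringer, 1989).

**Free bits.** Consider nonnegative combinations of uniform distributions on $r$-dimensional subcubes that are pointwise at most the law of $z$. Let $\kappa_r(z)$ be the largest total mass of such a combination. Thus, with probability $\kappa_r(z)$, we may generate $z$ by first choosing all but $r$ coordinates and then tossing $r$ fair coins. For any random variable $u$ and random sign vector $z'$,
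$$\kappa_r(z)\ge\mathbb E\,\kappa_r(z\mid u),\qquad |\kappa_r(z)-\kappa_r(z')|\le2^r\,\mathbb P(z\ne z').\tag{1}$$
The first inequality follows by mixing. For the second, let $\mu,\mu'$ be the two laws. Multiply the weight of each cube $Q$ below $\mu$ by $\min_{v\in Q}\min(1,\mu'(v)/\mu(v))$. The result lies below $\mu'$, and the mass lost is at most $2^r\sum_v(\mu(v)-\mu'(v))_+$.

**Two geometric facts.**

- *Packing.* At most $(C/\vartheta)^D$ members of a $\vartheta$-separated set lie within distance $\vartheta/4$ of a subspace of dimension at most $D$. Indeed, their projections are $\vartheta/3$ apart and lie in its unit ball.
- *Affine charts.* A line with $\angle(x,c)<\pi/2$ is spanned by $c+v$, where $v\perp c$ and $|v|=\tan\angle(x,c)$. Two such lines satisfy
$$\frac{|v-v'|}{|c+v|\,|c+v'|}\le\angle(x,x')\le|v-v'|.\tag{2}$$

**Notation.** We write
$$\ell=\ln k,\quad E_a=\exp(\ell^a),\quad M=E_{0.9},\quad \psi(\lambda)=2\Phi(\lambda)-1,\quad h=\psi(\theta\sqrt\ell).$$
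The function $\psi$ is concave on $[0,\infty)$, and $\theta/C\le h\le\theta\sqrt\ell$. We often use that $(\ell E_a)^{O(\ln\ell)}=E_b^{o(1)}$ for $0<a<b$. Throughout, $k$ is large, and $o(1)$ refers to $k\to\infty$ **uniformly in $\theta$, $d$ and $X$**.

We call $X$ *clustered* if it is covered by balls whose radii are at least $\theta$ and sum to at most $\theta E_{0.6}$. When $\theta\ge2/E_{0.6}$, every $X$ is clustered, since one ball of radius $\pi/2$ suffices.

## 4 NON-ADJACENT REGIONS

Our key technical result is the following.

**Theorem 4.1** (free bits)**.** *Every $\theta$-separated set of $k$ inputs satisfies $\kappa_1(z)\ge(1-o(1))h$. If the set is clustered, then $\kappa_r(z)\ge(1-o(1))h$ for every fixed $r$.*

We first derive our main results from it. Infima range over $\theta$-separated sets of $k$ inputs in all dimensions.

**Theorem 4.2** (non-adjacent regions)**.** *Uniformly for $0<\theta\le\pi/2$,*
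$$\inf_X\tau(X)=(1+o(1))\left(\Phi(\theta\sqrt{\ln k})-\tfrac12\right).$$
*For even $k$, we also have $\inf_X(1-\chi(X))=(1+o(1))h$.*

**Theorem 4.3** (forbidden patterns)**.** *Fix a pattern $H$. Uniformly for $\theta\ge2/E_{0.6}$,*
$$\inf_X\tau(X,H)=(\tau_\infty(H)+o(1))\,h.$$
*If $\theta\sqrt{\ln k}\to\infty$, then $\tau(X,H)\to\tau_\infty(H)$ uniformly over all $\theta$-separated $X$.*

*Proof of Theorems 4.2 and 4.3.* *Step 1) Lower bounds.* A set meeting all copies of $H$ has density at least $\tau_r(H)$ in every $r$-dimensional subcube. Hence $\tau(X,H)\ge\tau_r(H)\kappa_r(z)$. For an edge, take $r=1$. For a general pattern, let $k\to\infty$ and then $r\to\infty$. Both colors meet every edge, so $1-\chi(X)\ge2\tau(X)$.

*Step 2) An upper bound for every $X$.* Take a set of density $\tau_k(H)$ meeting all copies, and multiply it coordinatewise by a uniformly random sign vector. The resulting set $\mathcal S$ still meets all copies, and contains each vertex with probability $\tau_k(H)$. Thus $\tau(X,H)\le\tau_\infty(H)$. With Step 1, this proves the last assertion of Theorem 4.3.

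*Step 3) The extremal configuration.* Let $x_i=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_i$ with $\rho=\cos\theta$. These inputs are $\theta$-separated and lie in one ball of radius $\theta$, so they are clustered. The vector $z$ is constant unless $\sqrt\rho\,|w_0|\le\sqrt{1-\rho}\max_{i\ge1}|w_i|$. For $\theta\le\ell^{-1/4}$, Jensen's inequality gives
$$\mathbb P(z\ne\pm\mathbf 1)\le\psi\Big(\sqrt{2\ln(2k)(1-\rho)/\rho}\Big)\le(1+o(1))h.\tag{3}$$
For larger $\theta$ the final bound is trivial, because $h=1-o(1)$.

Let $\mathcal R$ be the set of nonconstant vectors within Hamming distance $s$ of $\pm\mathbf1$. The vectors outside $\mathcal R\cup\{\pm\mathbf1\}$ fill a fraction at least $1-2(r+1)^s2^{-r}$ of every $r$-dimensional subcube. By Theorem 4.1, they have probability at least $(1-o(1))h$. So (3) gives $\mathbb P(z\in\mathcal R)=o(h)$.

A copy of $H$ containing $\pm\mathbf 1$ also meets $\mathcal R$. Therefore $(\mathcal S\cup\mathcal R)\setminus\{\pm\mathbf1\}$ meets all copies, and its expected measure is at most $(\tau_\infty(H)+o(1))h$.

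Likewise, the nonconstant vectors of each color have probability at least $(\frac12-o(1))h$, and hence $(\frac12+o(1))h$ by (3). For even $k$, the two constant vectors have the same color. The other color thus has measure $(\frac12+o(1))h$, and $1-\chi(X)\le(1+o(1))h$. □

Since $\kappa_r\le\kappa_1\le2\tau(X)$, this example also shows that Theorem 4.1 is sharp for every $r$. We now turn to its proof.

### 4.1 Warm-up: one reflection and fixed dimension

The simplest way to find a free bit is to reflect $w$ in the nearest hyperplane. Let $w^{(i)}=w-g_ix_i$, which is independent of $g_i$. For a unit vector $y$,
$$\mathbb P(|\langle w^{(i)},y\rangle|\le t)\le 2t/\angle(x_i,y).\tag{4}$$

**Lemma 4.4.** *Suppose that $t_i\in[0,1]$ and $\mathbb P(\min_{j\ne i}|\langle w^{(i)},x_j\rangle|<t_i)\le\frac12$ for each $i$. Then $\kappa_1(z)\ge\frac16\sum_it_i$.*

*Proof.* Let $\Omega_i$ be the event that this minimum is at least $t_i$ and that $|g_i|<t_i/2$. It has probability at least $t_i/6$. On $\Omega_i$, each $g_j$ with $j\ne i$ has the sign of $\langle w^{(i)},x_j\rangle$ and satisfies $|g_j|>|g_i|$. The events are therefore disjoint. Given $\Omega_i$ and $w^{(i)}$, the vector $z$ is uniform on an edge. □

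By (4), we may take $t_i=(4\sum_{j\ne i}1/\theta_{ij})^{-1}$. In fixed dimension $d\ge3$, the $n$-th nearest neighbor of an input is at distance $\Omega_d(\theta n^{1/(d-1)})$. Consequently
$$\tau(X)=\Omega_d\big(\theta k^{1/(d-1)}\big).$$
This order is optimal when it is small: pack the inputs into a ball of radius $O_d(\theta k^{1/(d-1)})$ and select the two constant regions. On $S^2$ the answer is thus of order $\theta\sqrt k$, where Drago et al. obtain $\theta/k$.

### 4.2 Arbitrary number of dimensions

Lemma 4.4 loses constants, but it shows that only clustered sets can be extremal.

**Lemma 4.5** (clustering)**.** *If $\kappa_1(z)\le\theta\ell$, then $X$ is clustered.*

*Proof.* Let $\nu$ be a finite measure on lines, of mass $|\nu|$, and let $\lambda>0$. Call an input $x$ *dense* if $\nu(B(x,\varrho))>\lambda\varrho$ for some $\varrho\ge\theta$. By Vitali's covering lemma, the dense inputs are covered by balls with radii at least $\theta$ and total radius at most $3|\nu|/\lambda$. For any other input, summing over dyadic distances from $\theta$ to $k\theta$ gives
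$$\int_{\angle(x,y)\ge\theta}\frac{d\nu(y)}{\angle(x,y)}\le3\ell\lambda+\frac{|\nu|}{k\theta}.\tag{5}$$

Put $\Delta_n=kE_{0.5}^{-n}$. We construct families $\mathcal B_n$ of balls $B=B(c_B,\varrho_B)$, with $\varrho_B\ge\theta$ and total radius $R_n$. The set $Y_n$ of uncovered inputs will satisfy
$$|Y_n\cap B(x,\varrho)|\le\Delta_n\varrho/\theta\qquad(x\in Y_n,\ \varrho\ge\theta).$$
Start with $\mathcal B_0=\emptyset$, and suppose that $\Delta_n\ge1$ and $R_n\le\theta E_{0.6}$.

First cover the inputs that are dense for $\nu=\sum_{B\in\mathcal B_n}\varrho_B\delta_{c_B}$ and $\lambda=\ell^{-3}$. This adds total radius at most $3\ell^3R_n$. Let $Y'\subseteq Y_n$ consist of the inputs still uncovered. By (5), each $x_i\in Y'$ satisfies
$$\sum_{B\in\mathcal B_n}\frac{\varrho_B}{\angle(x_i,c_B)}\le\frac4{\ell^2},\qquad\sum_{x_j\in Y_n\setminus\{x_i\}}\frac1{\theta_{ij}}\le\frac{4\ell\Delta_n}\theta.$$

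We claim that $t_i=\theta/(32\ell\Delta_n)$ is admissible in Lemma 4.4. By (4), the inputs in $Y_n$ contribute at most $1/4$ to the probability there. Assign every other input $x_j$ to a ball $B\in\mathcal B_n$ containing it, and orient it so that $|x_j-c_B|\le\varrho_B$. With probability $1-o(1)$, all these inputs satisfy $|\langle w^{(i)},x_j-c_B\rangle|\le\ell\varrho_B$. In that case $|\langle w^{(i)},x_j\rangle|<t_i$ forces $|\langle w^{(i)},c_B\rangle|\le2\ell\varrho_B$. By (4), this happens for some $B$ with probability at most $16/\ell$. The claim follows.

Lemma 4.4, with $t_i=0$ outside $Y'$, now gives $|Y'|\le192\ell^2\Delta_n$. Cover the inputs that are dense for counting measure on $Y'$ and $\lambda=\Delta_{n+1}/\theta$. This produces $\mathcal B_{n+1}$, with
$$R_{n+1}\le4\ell^3R_n+576\,\ell^2E_{0.5}\,\theta.$$
After at most $\sqrt\ell+1$ steps we have $\Delta_n<1$, so $Y_n$ is empty. Throughout, $R_n\le\theta\exp(O(\sqrt\ell\ln\ell))\le\theta E_{0.6}$. □

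Two further statements give the sharp constant. The first measures the part of the sphere that is very close to many hyperplanes.

**Lemma 4.6** (crowded points)**.** *Suppose that $X_0\subseteq X$ has at least $k/E_{0.6}$ elements and lies in $B(c,\theta E_{0.6})$. Let $G$ be the event that at least $M$ inputs of $X_0$ satisfy $|g_i|\le\theta/M$. Then $\mathbb P(G)\ge(1-o(1))h$.*

The second turns almost all of this measure into free bits. A *system* is a family of at most $k$ functions $g_i=b_i+\langle w,x_i\rangle$, with arbitrary real offsets and $(1/E_{0.7})$-separated unit normals.

**Lemma 4.7** (from crowding to free bits)**.** *Fix $r$ and $0<\varepsilon<1$. For large $k$, the sign vector of every system satisfies*
$$\kappa_r(z)\ge(1-\varepsilon)\,\mathbb P\big(\#\{i:|g_i|\le M^{-1/2}\}\ge M\big)-1/E_{0.7}.$$

Their proofs are in Appendices A and B.

*Proof of Theorem 4.1.* Since $\theta\ell\ge h$, Lemma 4.5 lets us assume that $X$ is clustered. Write $E=E_{0.6}$. There are at most $E$ balls, so one of them, with center $c$, contains a set $X_0$ of at least $k/E$ inputs. Let $G$ be the event of Lemma 4.6. It suffices to prove, for every fixed $\varepsilon$, that
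$$\kappa_r(z)\ge(1-\varepsilon)\mathbb P(G)-o(\theta).\tag{6}$$
For $\theta\ge E^{-5}$, this follows directly from Lemma 4.7. Assume $\theta<E^{-5}$.

Let $T$ multiply $c$ by $\theta E^{-4}$ and $c^\perp$ by $E^{-4}$. Write $w=u+Tw'$, with independent $u\sim\mathcal N(0,I-T^2)$ and $w'\sim\mathcal N(0,I)$. Call a ball *near* if $\alpha_B=\angle(c_B,c)<\theta E^4$. Call an input near if it lies in a near ball, and *far* otherwise.

*Step 1) Near inputs.* Each is proportional to $c+\theta v_i$, with $|v_i|\le3E^4$ and $|v_i-v_j|\ge1$. Since $Tx_i$ is proportional to $c+v_i$, (2) shows that these lines are $(1+9E^8)^{-1}$-separated. Given $u$, the functions $g_i/|Tx_i|$ therefore form a system in $w'$. As $|Tx_i|\ge\theta E^{-4}$, the event $G$ implies the event in Lemma 4.7. Hence
$$\kappa_r(z_{\rm near}\mid u)\ge(1-\varepsilon)\mathbb P(G\mid u)-1/E_{0.7}.\tag{7}$$

*Step 2) Localization.* The event $U=\{|\langle u,c\rangle|\le2\ell\theta E\}$ has probability at most $2\ell\theta E$. For $x_i\in X_0$, oriented towards $c$, the variable $g_i-\langle u,c\rangle$ has standard deviation at most $2\theta E$. Conditioning on $g_i$ gives $\mathbb P(|g_i|\le\theta,\ U^c)\le\theta e^{-\ell^2/3}$. So $\mathbb P(G\setminus U)=o(\theta)$.

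*Step 3) Far inputs.* Condition on a value of $\langle u,c\rangle$ allowed by $U$. Assign each far input to a ball $B$ containing it, and orient it towards $c_B$. Then $|Tx_i|\le2E^{-4}\alpha_B$. Except with probability $1/k$, all far inputs satisfy
$$|\langle u,x_i-c_B\rangle|\le\ell\varrho_B,\qquad|\langle w',Tx_i\rangle|\le2\ell E^{-4}\alpha_B.$$
In that case $z_i\ne\operatorname{sign}\langle u,x_i\rangle$ forces $|\langle u,c_B\rangle|\le\ell\varrho_B+2\ell E^{-4}\alpha_B$. The conditional density of $\langle u,c_B\rangle$ is at most $1/\alpha_B$, so this happens for some such $B$ with probability at most $6\ell E^{-3}$.

Thus, on $U$, the far signs agree with functions of $u$ outside an event of probability $O(\ell^2\theta E^{-2})=o(\theta)$. Integrating (7) over $U$ and using (1) proves (6). □

## 5 DISCUSSION AND OUTLOOK

Once $\theta\sqrt{\ln k}\to\infty$, pairwise separation alone forces a tessellation to have the same extremal densities as the Boolean cube. This holds even in dimension $O(\log k)$, where only $k^{O(\log k)}$ of the $2^k$ sign vectors occur. For smaller angles, the worst case is the equiangular configuration, whose two constant regions take up all but a fraction $(1+o(1))h$ of the sphere.

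Theorem 4.2 also identifies the exact strength of the adjacency argument behind rank lifting. Consider a relation among the $0/1$ outputs on $k$ inputs, with nonzero coefficients in any abelian group. A new neuron breaks it with probability at least $(\frac12-o(1))h$, and the parity relation attains this bound for even $k$.

Our results are asymptotic, and the proof gives no useful estimate at practical values of $k$. We do not know whether $\tau(X)\ge\theta/\pi$ for every $k\ge2$, which would be exact for two inputs. We also do not know the full range of angles in Theorem 4.3. Some restriction is necessary: $k\ge3$ equally spaced lines in the plane have $\theta=\pi/k$, and their regions contain no square.

## A PROOF OF LEMMA 4.6

### A.1 Points at a single scale

**Lemma A.1.** *Fix $K\ge1$. Suppose that $v_1,\dots,v_m$ satisfy $|v_i|\le K$ and $|v_i-v_j|\ge1/K$ for $i\ne j$, and that $\frac1m\sum_i|b_i|\le K$. For $0<\eta\le1$, let $N=\#\{i:|b_i+\langle w,v_i\rangle|\le\eta\}$. Then $\mathbb P(N\ge\sqrt{m\eta})\to1$ uniformly as $m\eta\to\infty$.*

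*Proof.* Fix $\varepsilon>0$ and an integer $R$. Let $V$ be spanned by the top $R$ eigenvectors of $\frac1m\sum_iv_iv_i^T$, and let $y_i$ be the projection of $v_i$ onto $V^\perp$. The matrix has trace at most $K^2$, so
$$m^{-2}\sum_{i,j}\langle y_i,y_j\rangle^2\le K^4/R.$$
By a volume bound, at most $C_{K,R}$ of the $v_i$ lie within $1/(4K)$ of a given subspace of dimension at most $R+1$. Discard the indices with $|y_i|\le1/(4K)$.

Condition on the projection of $w$ onto $V$. This changes the offsets, whose average absolute value has expectation at most $2K$. With probability at least $1-\varepsilon$, half of them have absolute value at most $4K/\varepsilon$. For large $m$, the conditional mean of the remaining count is then at least $m\eta/C_{K,\varepsilon}$.

For each $i$, all but $C_{K,R}$ indices $j$ have $v_j$ at distance more than $1/(4K)$ from $V+\mathbb Rv_i$. For these pairs, the covariance matrix of $(\langle w,y_i\rangle,\langle w,y_j\rangle)$ has eigenvalues in $[1/C_K,C_K]$. Their joint density therefore differs from the product of the marginals by at most $C_K|\langle y_i,y_j\rangle|$. It follows that the conditional variance is at most
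$$C_{K,R}\,m\eta+C_K(m\eta)^2R^{-1/2}.$$
Apply Chebyshev's inequality. Then let $m\eta\to\infty$, $R\to\infty$ and $\varepsilon\to0$, in this order. □

### A.2 Choosing the scale

*Proof of Lemma 4.6.* Fix $0<\varepsilon<1/4$. Put $K=2/\sqrt\varepsilon$ and $\phi_n=K^n\theta$, and let $J$ be the least integer with $K^J\ge\ell$. For $n<J$, let $a_n$ be the largest size of a $\phi_n$-separated subset of $X_0$ lying in a ball of radius $\phi_{n+1}$. Let $a_J$ be the largest size of any $\phi_J$-separated subset of $X_0$.

A maximal separated subset is a net, so $|X_0|\le\prod_{n=0}^Ja_n$. Hence either $\ln a_0\ge(1-\varepsilon)\ell$, or $\ln a_n\ge\varepsilon\ell/(4n^2)$ for some $1\le n\le J$. Take the corresponding subset, with size $m=a_n$ and separation $\phi=\phi_n$. Since $K^{n-1}\ge n$ for $n\ge1$, in both cases
$$\phi\sqrt{\ln m}\ge\sqrt{1-\varepsilon}\;\theta\sqrt\ell.\tag{8}$$
Also $\phi\le K\ell\theta$ and $\ln m=\Omega_\varepsilon(\ell/\ln^2\ell)$, so $M$, $E_{0.6}$ and $\ell$ are all $m^{o(1)}$. Let $N$ count the members of the subset with $|g_i|\le\eta:=\theta/M$. Then $N\ge M$ implies $G$.

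*Case 1) $n=J$.* We have $\mathbb EN=\Theta(m\eta)$. Joint densities are $O(1/\phi)$ and $m\eta\ge\phi$, so $\mathbb EN^2=O((m\eta)^2/\phi)$. The component of $c$ orthogonal to any $x_i\in X_0$ has length at most $\theta E_{0.6}$. Splitting according to whether $|\langle w,c\rangle|\le\ell\theta E_{0.6}$ gives
$$\mathbb P(N>0)\le\ell\theta E_{0.6}+m\eta e^{-\ell^2/3}=o(m\eta/M).$$
By the Cauchy–Schwarz inequality,
$$\mathbb P(N\ge M)\ge\frac{(\mathbb EN-M\,\mathbb P(N>0))^2}{\mathbb EN^2}=\Omega(\phi)=\Omega(\theta\ell),$$
which exceeds $h$.

*Case 2) $n<J$ and $K\phi\ge1$.* Lemma A.1 applies to the inputs themselves, with zero offsets and $m\eta=m^{1-o(1)}$. It gives $\mathbb P(G)=1-o(1)$.

*Case 3) $n<J$ and $K\phi<1$.* Let $c'$ be the center of the ball of radius $K\phi$ containing the subset. Its members are proportional to $c'+\phi v_i$, where $v_i\perp c'$, $|v_i|\le2K$ and $|v_i-v_j|\ge1$. Thus
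$$|g_i|\le\phi\,|\langle w,v_i\rangle-t|,\qquad t=-\langle w,c'\rangle/\phi,$$
and $t$ is independent of the $\langle w,v_i\rangle$. Condition on a value with $|t|\le(1-\varepsilon)\sqrt{\ln m}$. By symmetry, assume $t\ge0$. Write the projection of $w$ onto $c'^\perp$ as $\sqrt{1-\varepsilon}\,w_1+\sqrt\varepsilon\,w_2$, with independent standard Gaussian vectors $w_1,w_2$.

Split the subset into $m'=\lfloor m^{\varepsilon/2}\rfloor$ groups of nearly equal size. Compare each group with independent $\mathcal N(0,\frac12)$ variables. By the Sudakov–Fernique inequality, the expected maximum of $\sqrt{1-\varepsilon}\langle w_1,v_i\rangle$ over the group is at least
$$(1-o(1))\sqrt{(1-\varepsilon)(1-\varepsilon/2)\ln m}\ge t.$$
The expected maximum is zero for a singleton, and increases by at most $4K$ when one index is added. So each group has a subset whose expected maximum is within $4K$ of $t$. By the Gaussian Poincaré inequality, this maximum has standard deviation at most $2K$.

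Selecting the maximizers gives $m'$ distinct indices, determined by $w_1$. Their offsets $b_i=\sqrt{1-\varepsilon}\langle w_1,v_i\rangle-t$ have expected absolute value at most $6K$. With probability at least $1-\varepsilon$, the average of the $|b_i|$ is at most $6K/\varepsilon$.

Apply Lemma A.1 to $w_2$ and the vectors $\sqrt\varepsilon v_i$, with window $\eta/\phi$. Since $m'\eta/\phi=m^{\varepsilon/2-o(1)}$, we obtain $\mathbb P(N\ge M\mid t)\ge1-\varepsilon-o(1)$. By (8) and the concavity of $\psi$,
$$\mathbb P(G)\ge(1-\varepsilon-o(1))\,\psi\big((1-\varepsilon)\phi\sqrt{\ln m}\big)\ge\big((1-\varepsilon)^{5/2}-o(1)\big)h.$$
Letting $\varepsilon\to0$ completes the proof. □

## B PROOF OF LEMMA 4.7

We first reveal most of $w$, so that nearby hyperplanes no longer tend to occur together. We then pass to a slice of bounded dimension, choose coordinates in which their normals are nearly orthogonal, and reflect in the $r$ nearest ones. Set
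$$\vartheta=1/E_{0.7},\qquad\zeta=1/E_{0.71},\qquad\delta=1/E_{0.72},\qquad\sigma=1/E_{0.73}.$$

### B.1 Flat systems

For a system, let $p_i$ be the density of $g_i$ at $0$. For $i\ne j$, let $q_{ij}$ be the density of $(g_i,g_j)$ at $(0,0)$. Write $Z_I=\sum_{i\in I}p_i$ and $Z=\sum_ip_i$. Throughout $[-\sigma,\sigma]$ and $[-\sigma,\sigma]^2$, respectively, these densities equal
$$(1\pm\delta)p_i\pm k^{-5}\qquad\text{and}\qquad(1\pm\delta)q_{ij}\pm k^{-5}.\tag{9}$$
Indeed, each density is a constant of size $O(1/\vartheta)$ times $e^{-F^2/2}$, where the Mahalanobis distance $F$ from the mean is $O(1/\vartheta)$-Lipschitz. If $F(0)\le\ell$, the exponent varies by $O(\ell\sigma/\vartheta)=o(\delta)$. Otherwise the density is below $k^{-5}$ throughout.

Fix an integer $D$. Let $\Gamma$ be a $D\times d$ standard Gaussian matrix, independent of everything else, and put $\bar x_i=\Gamma x_i$. Partition the indices into *classes* according to the cell containing $\bar x_i$ in a fixed grid of side $\zeta$. Except with probability $1/k$, all $|\bar x_i|\le\ell$. In that case there are $\delta^{-o(1)}$ classes.

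We call the system *flat for $\Gamma$* if all $|\bar x_i|\le\ell$ and every two classes $I,I'$, possibly equal, satisfy
$$\sum_{i\in I,\ j\in I',\ i\ne j}q_{ij}\le Z_IZ_{I'}+\sqrt\delta\,Z^2.\tag{10}$$

To *zoom*, write $w=\sqrt{1-\sigma^2}\,u+\sigma w'$ with independent standard Gaussian vectors $u,w'$, and condition on $u$. The functions $g_i'=g_i/\sigma$ form a system in $w'$ with the same normals and signs. We mark its quantities with primes.

We use the following case of Kelley and Meka (2022, Lemma 2.5 in the arXiv version). *There is an absolute constant $C$ such that, if $P$ is a polynomial of degree at most $n$ and $\sigma n^3/\delta\le1/C$, then with probability at least $1-\delta$ over $u$,*
$$\operatorname{Var}(P(w)\mid u)\le C\sigma^2n^6\delta^{-2}\,\mathbb E[P(w)\mid u]^2.\tag{11}$$

**Lemma B.1.** *Suppose that $Z\ge E_{0.8}$. The probability over $(u,\Gamma)$ that $Z'\ge Z^{2/3}$ and the zoomed system is not flat is at most $\sqrt\delta$.*

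*Proof.* Fix $\Gamma$ with all $|\bar x_i|\le\ell$. For a class $I$, let $N_I=\#\{i\in I:|g_i|\le\sigma^2\}$. Expand each indicator in Hermite polynomials of $\langle w,x_i\rangle$ and truncate at degree $n=\lceil10\ell/\vartheta^2\rceil$. Let $P_I$ be the sum of the truncations.

Normalized Hermite polynomials of degree $a$ at $x_i$ and $x_j$ have inner product $\langle x_i,x_j\rangle^a$, and different degrees are orthogonal. Therefore
$$\mathbb E(N_I-P_I)^2\le\sum_i\mathbb P(|g_i|\le\sigma^2)+k^2\cos^n\vartheta\le Z.$$
By Markov's inequality and (11), except with probability $2\delta$ over $u$,
$$\mathbb E[(N_I-P_I)^2\mid u]\le Z/\delta,\qquad\operatorname{Var}(P_I\mid u)\le\delta^2\,\mathbb E[P_I\mid u]^2.$$
If also $Z'\ge Z^{2/3}$, then $\sqrt{Z/\delta}\le\delta\sigma Z'$. Applying (9) to the zoomed system gives
$$\mathbb E[N_I^2\mid u]^{1/2}\le(1+\delta)\,\mathbb E[N_I\mid u]+3\sqrt{Z/\delta}\le2\sigma\big(Z_I'+O(\delta)Z'\big).$$
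On the other hand, (9) gives
$$\mathbb E[N_IN_{I'}\mid u]\ge4\sigma^2\Big((1-\delta)\sum_{i\in I,\ j\in I',\ i\ne j}q'_{ij}-k^{-3}\Big).$$
The Cauchy–Schwarz inequality now yields (10). The exceptional events, over all classes, have total probability at most $1/k+\delta^{1-o(1)}\le\sqrt\delta$. □

### B.2 Reflecting in the nearest hyperplanes

**Lemma B.2.** *For every $r$ and $\varepsilon>0$ there is a $D$ such that, for large $k$, every system with $Z\ge E_{0.8}$ satisfies*
$$\kappa_r(z)\ge\mathbb P_\Gamma(\text{the system is flat})-\varepsilon.$$

*Proof.* Choose $L\ge r$, and then $D$, so that
$$D^{1/6}>4rL(L+1),\qquad 2/L+16LD^{-1/6}\le\varepsilon/2.$$

*Step 1) A random slice.* Let $t$ be independent of $(w,\Gamma)$ and uniform in the ball of radius $\varrho=Z^{-2/3}$ about $0$ in $\mathbb R^D$. Let $\tilde z$ be the sign vector of
$$\tilde g_i=g_i+\langle t,\bar x_i\rangle=b_i+\langle w+\Gamma^Tt,x_i\rangle.$$
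The vector $\tilde w=(w+\Gamma^Tt)/\sqrt{1+|t|^2}$ is standard Gaussian. With probability $1-o(1)$, all $i$ satisfy $|\tilde g_i-g_i(\tilde w)|\le\ell\varrho^2$. By (9),
$$\mathbb P(\tilde z\ne z(\tilde w))\le3\ell\varrho^2Z+o(1)=o(1).$$
By (1), it suffices to bound $\kappa_r(\tilde z)$.

*Step 2) Coordinates on the slice.* Sample $i_1,\dots,i_D$ independently with probabilities $p_i/Z\le1/Z$. By packing, with probability $1-o(1)$ each $x_{i_a}$ is at distance at least $\vartheta/4$ from the span of its predecessors.

The determinant $\det(\bar x_{i_1},\dots,\bar x_{i_D})$ is distributed as the volume spanned by the $x_{i_a}$ times a $D\times D$ Gaussian determinant. Its absolute value thus exceeds $\vartheta^D/\ell$ with probability $1-o(1)$. Hence, outside a set of $\Gamma$ of probability $o(1)$, its mean absolute value over the sample is at least $\vartheta^D/(2\ell)$.

Fix such a $\Gamma$ for which the system is flat and all $\bar x_i\ne0$. For any unit $v\in\mathbb R^D$, expansion along $v$ and Hadamard's inequality bound the absolute determinant by $\ell^{D-1}\sum_a|\langle v,\bar x_{i_a}\rangle|$. Therefore
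$$\sum_ip_i|\langle v,\bar x_i\rangle|\ge\beta Z,\qquad\beta=\vartheta^D/(2D\ell^D).\tag{12}$$

By (12), the function $\sum_ip_i|A\bar x_i|$ attains a minimum over matrices with $\det A=1$. Take a minimizer, and rescale it so that the vectors $y_i=A\bar x_i$ satisfy $\sum_ip_i|y_i|=1$. Put $\hat y_i=y_i/|y_i|$. The first-order condition and (12) give
$$\sum_ip_i|y_i|\,\hat y_i\hat y_i^T=I_D/D,\qquad\|A\|\le1/(\beta Z).$$
With $\rho_{ij}=|\langle\hat y_i,\hat y_j\rangle|$, the Cauchy–Schwarz inequality gives $\sum_{i,j}p_ip_j|y_i||y_j|\rho_{ij}\le D^{-1/2}$.

Both $|y_i||y_j|$ and $|\langle y_i,y_j\rangle|$ are at most $\ell^2/(\beta Z)^2$. On a pair of classes, both vary by at most $2\sqrt D\,\zeta\ell/(\beta Z)^2$. Summing (10) over the classes, we may thus replace $p_ip_j$ by $q_{ij}$ at a cost of at most $(2\sqrt D\,\zeta\ell+\delta^{1/2-o(1)}\ell^2)/\beta^2=o(1)$. This gives
$$\sum_{i\ne j}q_{ij}|y_i||y_j|\le1+o(1),\qquad\sum_{i\ne j}q_{ij}|y_i||y_j|\rho_{ij}\le D^{-1/2}+o(1).\tag{13}$$

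*Step 3) Good points.* Write $t=A^T\xi$, so that $\xi$ is uniform in an ellipsoid $\mathcal E$. Its signed distance from the $i$-th hyperplane is
$$f_i(\xi)=\tilde g_i/|y_i|=g_i/|y_i|+\langle\xi,\hat y_i\rangle.$$
Given $w$, call $\xi$ *good* if:

(a) at least $r$ indices satisfy $|f_i|\le L$;

(b) $\big||f_j|-|f_i|\big|>D^{1/3}\rho_{ij}+D^{-1/6}$ whenever $|f_i|\le L$ and $j\ne i$;

(c) the ball of radius $4rL$ about $\xi$ lies in $\mathcal E$.

Condition (c) fails with probability $o(1)$, since $\|A\|=o(\varrho)$. For (a) and (b), fix $\xi$ and use the randomness of $w$. The count in (a) and the violations of (b) involve only values
$$|g_i|\le\ell\varrho+(L+D^{1/3}+1)\ell/(\beta Z)\le\sigma,$$
so (9) applies. The count has mean $2L+o(1)$. By (13), its second factorial moment is at most $4L^2+o(1)$, so its variance is at most $2L+o(1)$. Hence (a) fails with probability at most $2/L+o(1)$. A union bound and (13) show that (b) fails with probability at most
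$$8L\sum_{i\ne j}q_{ij}|y_i||y_j|\big(D^{1/3}\rho_{ij}+D^{-1/6}\big)+o(1)\le16LD^{-1/6}+o(1).$$
So $\xi$ is good with probability at least $1-\varepsilon/2-o(1)$.

*Step 4) Reflections.* Now fix $w$. Let $S$ be a set of $r$ indices with linearly independent normals $\hat y_i$. For $e\in\{\pm1\}^S$, let $T_e$ move each point parallel to their span so as to multiply $f_i$ by $e_i$ for all $i\in S$. These affine maps form a group and preserve volume.

Let $\Omega_S$ consist of the points whose $2^r$ images all lie in $\mathcal E$, have the same signs outside $S$, and satisfy $|f_i|<|f_j|$ for $i\in S$ and $j\notin S$. The sets $\Omega_S$ are disjoint, and each is invariant under its group. Given $\xi\in\Omega_S$, the law of $\tilde z$ is therefore a mixture of uniform distributions on $r$-dimensional subcubes.

It remains to show that a good point belongs to $\Omega_S$, where $S$ indexes its $r$ nearest hyperplanes. By (a) and (b), distinct $i,i'\in S$ satisfy $\rho_{ii'}\le LD^{-1/3}\le1/(2r)$. Their Gram matrix is thus invertible, and its inverse has $\ell_\infty$ operator norm at most $2$. It follows that
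$$T_e\xi-\xi=\sum_{i\in S}a_i\hat y_i,\qquad|a_i|\le4L.$$
By (c), all images lie in $\mathcal E$.

For $i\in S$ and $j\notin S$, condition (b) gives $\rho_{ij}\le D^{-1/3}|f_j|$. So $T_e$ changes $f_j$ by a relative amount at most $4rLD^{-1/3}<1$, and preserves its sign. Put $b=\max_{i\in S}|f_i|\le L$, which $T_e$ does not change. Using (b) again and the choice of $D$,
$$|f_j(T_e\xi)|\ge(b+D^{-1/6})(1-4rLD^{-1/3})>b.$$
Hence $\xi\in\Omega_S$. Averaging over $w$ and $\Gamma$ with (1) completes the proof. □

### B.3 Repeated zooming

*Proof of Lemma 4.7.* Let $G$ now denote the event in that lemma, and take $D$ from Lemma B.2. Zoom repeatedly, obtaining systems with totals $Z^{(0)},Z^{(1)},\dots$. At step $n$, stop with *failure* if $Z^{(n)}<E_{0.8}$. Otherwise, stop with *success* if $n\ge1$ and $Z^{(n)}\ge(Z^{(n-1)})^{2/3}$. Since $Z^{(0)}\le k$, the process stops within $O(\ln\ell)$ steps.

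At the stopping step, $G$ requires $M$ of the zoomed functions to have absolute value at most $M^{-1/2}\sigma^{-n}\le\sigma$. Upon failure, (9) and Markov's inequality bound its conditional probability by $E_{0.8}/M$. Thus
$$\mathbb P(\text{success})\ge\mathbb P(G)-E_{0.8}/M.$$
The stopping rule does not involve $\Gamma$. By Lemma B.1 and a union bound over the steps, the probability of succeeding with a system that is not flat is $O(\sqrt\delta\ln\ell)$. Applying Lemma B.2 upon success and averaging with (1), we obtain
$$\kappa_r(z)\ge(1-\varepsilon)\,\mathbb P(\text{success})-O(\sqrt\delta\ln\ell)\ge(1-\varepsilon)\,\mathbb P(G)-1/E_{0.7}.\qquad\square$$
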